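# Stochastic Task Networks: The Exchange Rate Between Performance and Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Planned release-times make a network of tasks with random durations more predictable, but also slower. Mountakis, Klos and Witteveen showed how to compute the best release-times that keep all start-times of $m$ sampled scenarios within $w$ time-units of plan. We ask how much slower the network becomes, assuming that durations are independent and that each varies within an interval of length $b$. Our main result holds on every network. Up to an additive $w$, the expected optimal release-time of a task at depth $h$ lies between two exponential certainty equivalents of its unconstrained start-time. Their risk aversions are $(1-o(1))\ln m/(w+b)$ and $\ln(mh)/w$, where $o(1)$ vanishes as $m$ grows. We also show that the expected delay inflicted on such a task is at most $(1+o(1))\,hb^2\ln m/(8w)$, however wide the network is. Long chains match this constant when $m$ and $w/(b\ln m)$ are large. Finally, we bound the earliest release-times that are stable with a prescribed probability by certainty equivalents as well.

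**Keywords:** Activity network · Stochastic scheduling · Solution robustness · Entropic risk

## 1 Introduction

A *stochastic task network* consists of tasks with random durations, partially ordered by precedence constraints. Starting every task as soon as its predecessors finish gives the fastest schedule, but its start-times are hard to predict. A common remedy is to announce a *planned release-time* for each task and forbid earlier starts. The resulting conflict between makespan and stability has been examined by simulation [15], and release-times are a standard decision variable in stochastic project planning [14]. Anchor-robust scheduling [2] treats the conflict for worst-case durations.

Mountakis, Klos and Witteveen [11] gave the conflict a precise form. They draw $m$ scenarios and require that, in each of them, every task starts at most $w$ time-units after its release-time. Their dynamic program finds the best such release-times. It does not tell us, before we run it, what they will cost.

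Consider, for example, a long chain of tasks, each taking 2 or 4 days with equal probability. Planning for the worst case costs one extra day per task. Suppose we instead draw 1000 scenarios and tolerate deviations of 40 days. Our results show that this costs between 0.05 and 0.13 days per task. Now replace the chain by an arbitrary network of the same depth. There may be exponentially many paths, and a scenario that is late on any of them pushes back release-times for all scenarios. Could this make stability much more expensive? The question of this paper is:

> How does the price of the optimal release-times depend on the window $w$, the sample size $m$ and the network?

Let $C_j$ be the start-time of task $j$ without release-times. For $\theta>0$, define the *exponential certainty equivalent* (or entropic risk) with risk aversion $\theta$ by
$$\rho_\theta(X)=\frac1\theta\ln\mathbb E\,e^{\theta X}.$$
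The answer, roughly, is that the dynamic program plans task $j$ at $\rho_\theta(C_j)$ with $\theta=\ln m/w$. Theorem 1 makes this precise for every network with independent durations of bounded range. Under the same assumptions, Theorem 2 shows that the example's figure of 0.13 days per level holds for all networks, and Theorem 3 gives the counterpart of Theorem 1 without a sample. To our knowledge, no bounds of this kind were known for the problem of [11].

Several of our tools come from elsewhere. On a chain, the problem amounts to choosing the best sequence of experts in hindsight under a switching cost. There, the order $\ln m/w$ is implicit in work on online learning [1,3]. From that area we borrow the counting of switching patterns [8] and the shifted entropy regularizer [4]. What is new is the passage to arbitrary networks with no dependence on their width, and the two-sided estimate for each individual network.

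Theorem 3(a) extends Kingman's martingale bound [10] from a single queue to any task network. Related bounds for fork-join queues [7] take a union bound over branches, which we avoid. Certainty equivalents are also known to give safe approximations of affinely perturbed chance constraints [13]. Here they arise from the sampled problem itself.

**Organization.** Section 2 states the problem and two structural lemmas. Section 3 presents our main result, and Sect. 4 determines the worst-case price. Section 5 treats scenarios outside the sample, and Sect. 6 concludes.

## 2 Problem Definition

Let $G(V,E)$ be a directed acyclic graph on $n$ tasks. The durations $D=(D_1,\dots,D_n)$ are independent, with $D_i\in[a_i,a_i+b]$ and $a_i\ge0$. All duration vectors below lie in this box. Given release-times $t\ge0$ and durations $d$, task $j$ starts at
$$S_j(t,d)=\max\Big[t_j,\ \max_{(i,j)\in E}\big(S_i(t,d)+d_i\big)\Big]=\max_{i\preceq j}\big(t_i+L_{ij}(d)\big).\tag{1}$$
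Here $i\preceq j$ means that $i=j$ or $i$ is an ancestor of $j$. Further, $L_{ij}(d)$ is the length of a longest path from $i$ to $j$, counting $d_i$ but not $d_j$, and $L_{jj}=0$. We write $C_j(d)=S_j(0,d)$ and $C_j=C_j(D)$. The makespan is the start-time of a dummy final task.

The *depth* $h_j$ is the largest number of arcs on a path ending in $j$. *Level* $k$ consists of the tasks of depth $k$, so depths strictly increase along every path. Superscripts restrict a vector to levels, as in $d^k$, $d^{<k}$ and $d^{>k}$.

Fix $w>0$ and $m\ge2$. Let $d_p=(d_{1p},\dots,d_{np})$, for $p\in\mathcal P=\{1,\dots,m\}$, be independent copies of $D$, also independent of $D$ itself. The problem of [11] is
$$\min_{t\ge0}\ \sum_{j,p}S_j(t,d_p)\quad\text{subject to}\quad S_j(t,d_p)-t_j\le w\quad\forall j\in V,\ p\in\mathcal P.\tag{P}$$

**The Optimal Solution.** The dynamic program of [11] can be written as follows. In topological order, compute
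$$r_{jp}=\max_{(i,j)\in E}(s_{ip}+d_{ip}),\qquad T_j=\max_p r_{jp},\qquad t_j=\max(0,T_j-w),\qquad s_{jp}=\max(r_{jp},t_j),\tag{2}$$
with $r_{jp}=0$ if $j$ has no predecessors. This $t$ is feasible and $s_{jp}=S_j(t,d_p)$. By induction, every feasible vector is componentwise at least $t$, so $t$ is optimal. Note that
$$T_j-w\le t_j\le s_{jp}\le T_j.\tag{3}$$
The *price* paid by task $j$ is
$$\Pi_j=\mathbb E\Big[\frac1m\sum_p s_{jp}\Big]-\mathbb E\,C_j.$$
The performance penalty of [11] has expectation $m\sum_j\Pi_j$.

From now on we fix a task $j$ of depth $h=h_j\ge1$. Our first lemma restates the shortest-path description in [11]: $T_j$ is the length of a longest path that may change scenario at a toll of $w$.

**Lemma 1.** *$T_j$ is the maximum of*
$$\sum_{\nu=1}^{l}d_{i_\nu p_\nu}-w\,\big|\{\nu<l:p_\nu\ne p_{\nu+1}\}\big|$$
*over all paths $(i_1,\dots,i_l,j)$ starting in level $0$ and all $p_1,\dots,p_l\in\mathcal P$.*

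*Proof.* By (2), $s_{ip}=\max_q\big(r_{iq}-w\mathbf 1[q\ne p]\big)$. Substitute this repeatedly into the recursion for $r$. ∎

**Imposing Release-Times Level by Level.** We interpolate between $C_j$ and $s_{jp}$. For a duration vector $x$, define
$$f_{kp}(x)=S_j\big(t^{\le k},(d_p^{<k},x^{\ge k})\big),\qquad g_{kp}(x)=S_j\big(t^{\le k},(d_p^{\le k},x^{>k})\big),$$
where $t^{\le k}$ is padded with zeros. Thus $g_{kp}$ is $f_{kp}$ with $d_p^k$ substituted for $x^k$. We have $f_{0p}(x)=C_j(x)$ and $f_{hp}(x)=s_{jp}$. By (2), the function $f_{kp}$ depends on the sample only through levels below $k$.

**Lemma 2.** *Let $0\le k<h$ and $p,q\in\mathcal P$.*

*(a) If $x$ and $x'$ agree on levels above $k$, then $|f_{kp}(x)-f_{kp}(x')|\le b$ and $|f_{kp}(x)-f_{kq}(x')|\le w+b$.*

*(b) $g_{kp}(x)\le f_{k+1,p}(x)\le\max\big[g_{kp}(x),\ \max_{p'}g_{kp'}(x)-w\big]$.*

*Proof.* (a) In the schedule defining $f_{kp}$, each task $i$ of depth at most $k$ starts at $s_{ip}$. By (3), its finish-times in the two schedules being compared differ by at most $w+b$, and by at most $b$ if the scenario is the same. Deeper tasks have identical durations and zero release-times, so by (1) they inherit these bounds.

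(b) By (1), $f_{k+1,p}(x)$ is the maximum of $g_{kp}(x)$ and the terms $t_i+L_{ij}(x)$ for $i\preceq j$ in level $k+1$. A term with $t_i=0$ is at most $g_{kp}(x)$. Otherwise $t_i=r_{ip'}-w$ for some $p'$. Task $i$ starts at $r_{ip'}$ in the schedule defining $g_{kp'}$, so $t_i+L_{ij}(x)\le g_{kp'}(x)-w$. ∎

## 3 Optimal Release-Times as Certainty Equivalents

Let $\omega_m>0$ solve $\omega e^{\omega+1}=m-1$, so that $\omega_m=\ln m-\ln\ln m-O(1)$. Put
$$\theta^-=\frac{\omega_m}{w+b},\qquad\theta^+=\frac{\ln(mh)}{w}.$$

**A Lower Bound.** We track the certainty equivalent of task $j$ in each scenario as levels are revealed. Individually, these quantities may drift downward. However, they stay close together, and this prevents a suitable soft maximum of them from decreasing in expectation.

**Lemma 3.** $\mathbb E\,T_j\ge\rho_{\theta^-}(C_j)$.

*Proof.* Write $\omega=\omega_m$, $\theta=\theta^-$ and $\lambda=(1+\omega)/(w+b)$. For $y\in\mathbb R^m$, let
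$$\Phi(y)=\frac1\lambda\ln\Big(\frac1m\sum_pe^{\lambda y_p}\Big),\qquad\alpha_p=\frac{e^{\lambda y_p}}{\sum_qe^{\lambda y_q}}.$$
Then $\partial_p\Phi=\alpha_p$ and $\partial_p^2\Phi=\lambda\alpha_p(1-\alpha_p)$. If the coordinates of $y$ differ by at most $w+b$, then
$$\lambda(1-\alpha_p)\ge\lambda\,\frac{m-1}{m-1+e^{1+\omega}}=\lambda\,\frac{\omega}{1+\omega}=\theta.$$
Hence $\partial_p^2\Phi\ge\theta\,\partial_p\Phi$ at such points. This inequality says that $\Phi$ is convex as a function of $e^{\theta y_p}$ when the other coordinates are fixed.

Define $Y_{kp}=\rho_\theta(f_{kp}(D))$, with the expectation taken over $D$ only. Fix $k<h$ and condition on the sampled durations in levels below $k$. For a vector $z$ of durations of level $k$, let $Y_{kp}(z)$ be the same quantity with $D^k$ fixed to $z$. The variables $Z_p=Y_{kp}(d_p^k)$ are independent and satisfy
$$\mathbb E\,e^{\theta Z_p}=e^{\theta Y_{kp}}.\tag{4}$$

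Let $I_p$ be the smallest closed interval containing all values $Y_{kp}(z)$. By (4), it contains $Y_{kp}$. By Lemma 2(a), any two numbers in $\bigcup_pI_p$ differ by at most $w+b$. The convexity above therefore holds throughout $I_1\times\dots\times I_m$. Applying Jensen's inequality and (4) to one coordinate at a time gives
$$\mathbb E\,\Phi(Z_1,\dots,Z_m)\ge\Phi(Y_{k1},\dots,Y_{km}).$$

Now $Z_p=\rho_\theta(g_{kp}(D))\le Y_{k+1,p}$ by Lemma 2(b), and $\Phi$ is increasing. Removing the conditioning, we find that $\mathbb E\,\Phi(Y_{k1},\dots,Y_{km})$ is nondecreasing in $k$. At $k=0$ it equals $\rho_\theta(C_j)$. At $k=h$ it equals $\mathbb E\,\Phi(s_{j1},\dots,s_{jm})\le\mathbb E\,T_j$. ∎

**An Upper Bound.** We sum over the ways of changing scenario and leave the maximum over paths inside $C_j$. This keeps the number of paths out of the bound.

**Lemma 4.** *For every $\theta>0$,*
$$\mathbb E\,T_j\le\rho_\theta(T_j)\le\rho_\theta(C_j)+\frac{\ln m+(h-1)\,m\,e^{-\theta w}}{\theta}.$$

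*Proof.* The first inequality is Jensen's. For $\pi=(\pi_0,\dots,\pi_{h-1})\in\mathcal P^h$, let $d^\pi$ take its durations in level $k$ from scenario $\pi_k$. Let $\sigma(\pi)$ count the indices $k$ with $\pi_k\ne\pi_{k+1}$. For each fixed $\pi$, the variable $C_j(d^\pi)$ is distributed as $C_j$.

Take a maximizer in Lemma 1 and set $i_{l+1}=j$. Define $\pi_k=p_\nu$ for $h_{i_\nu}\le k<h_{i_{\nu+1}}$. Then $\pi$ changes scenario exactly as often as the maximizer does, so $T_j\le C_j(d^\pi)-w\sigma(\pi)$. Consequently,
$$\mathbb E\,e^{\theta T_j}\le\sum_{\pi\in\mathcal P^h} e^{-\theta w\sigma(\pi)}\,\mathbb E\,e^{\theta C_j}=m\big(1+(m-1)e^{-\theta w}\big)^{h-1}\,\mathbb E\,e^{\theta C_j}.$$
Take logarithms and use $\ln(1+x)\le x$. ∎

At $\theta=\theta^+$, the last numerator in Lemma 4 is $\ln m+1-1/h\le\ln(mh)$. Together with Lemma 3 and (3), this proves our main result.

**Theorem 1.** *In every network with independent durations of range at most $b$, for all $m\ge2$ and $w>0$, every task $j$ of depth $h\ge1$ satisfies*
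$$\rho_{\theta^-}(C_j)\le\mathbb E\,T_j\le\rho_{\theta^+}(C_j)+w.$$
*Hence $\mathbb E\,t_j$ and $\mathbb E\,s_{jp}$ lie between $\rho_{\theta^-}(C_j)-w$ and $\rho_{\theta^+}(C_j)+w$.*

Both risk aversions equal $(1+o(1))\ln m/w$ when $m\to\infty$, $b=o(w)$ and $\ln h=o(\ln m)$. If we accept a small error per level, no relation between $h$ and $m$ is needed.

**Corollary 1.** *Fix $\theta>0$ and $b$, and let $w=\ln m/\theta$. As $m\to\infty$, uniformly over all networks and tasks,*
$$\big|\mathbb E\,T_j-\rho_\theta(C_j)\big|\le w+O\Big(h\,\frac{\ln\ln m}{\ln m}\Big).$$

*Proof.* The variable $C_j$ lies in some interval $[c-hb,c]$. For $\eta<\eta'$ we have $\mathbb E e^{\eta'C_j}\le e^{(\eta'-\eta)c}\,\mathbb Ee^{\eta C_j}$, and so
$$0\le\rho_{\eta'}(C_j)-\rho_\eta(C_j)\le(1-\eta/\eta')\,hb.$$
Apply Lemma 3, and apply Lemma 4 at $\theta'=\ln(m\ln m)/w$. The additive term in Lemma 4 is then at most $w+h/(\theta\ln m)$. Both $\theta^-/\theta$ and $\theta'/\theta$ are $1+O(\ln\ln m/\ln m)$, which completes the proof. ∎

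**The Role of the Depth.** The lower bound does not involve $h$, and one might hope to remove $h$ from $\theta^+$ as well. This is impossible.

**Proposition 1.** *For $m=2$, $w=1$ and $b=3$, there are networks and tasks of depth $h\to\infty$ such that*
$$\mathbb E\,T_j-\rho_{(\ln h)/14}(C_j)\ge(1-o(1))\sqrt h.$$

*Proof.* Let $N$ be a power of 4. A *block* consists of $2^N/\sqrt N$ parallel chains of $N$ tasks. Each task is *long* (duration 3) or *short* (duration 0) with equal probability. Put $N$ blocks in series, each entirely preceding the next, followed by task $j$. Then $h=N^2$.

The longest path through a block has length at most $3N-3$, except with probability at most $N^{-1/2}$, when it has length $3N$. The blocks are independent, so for $\theta=(\ln N)/7$,
$$\rho_\theta(C_j)\le N\Big(3N-3+\frac1\theta\ln\big(1+N^{3/7-1/2}\big)\Big)=3N^2-3N+o(N).$$

Call a chain *good* if, for some $l\in\{0,\dots,N-1\}$, two conditions hold: task $l+1$ is its first short task in scenario 1, and tasks $l+1,\dots,N$ are long in scenario 2. These $N$ events are disjoint, and each has probability $2^{-N-1}$. So a block lacks a good chain with probability at most $e^{-\sqrt N/2}$.

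If every block has a good chain, some path collects $3N^2$ with at most $2N$ changes of scenario. Lemma 1 gives $\mathbb E\,T_j\ge(3N^2-2N)(1-Ne^{-\sqrt N/2})=3N^2-2N-o(1)$. ∎

## 4 The Worst-Case Price

Theorem 1 compares $T_j$ with the actual distribution of $C_j$. We now bound the price in terms of $h$ and $b$ alone, and here the factor $\ln h$ does disappear. Define
$$\kappa_m=\Big(1+\frac1{\ln m}\Big)\ln(1+m\ln m)=\ln m+\ln\ln m+O(1).$$

**A Potential that Ignores Release-Times.** We need an average of the $m$ scenarios that is unaffected when a lagging scenario is held back. We use a dual form of the regularizer of [4]. Put $\delta=1/(m\ln m)$ and $\theta=\ln(1+1/\delta)/w$. Let $\phi(x)=0$ for $x\le0$ and $\phi(x)=\frac\delta\theta(e^{\theta x}-1-\theta x)$ for $x\ge0$. Define
$$u(y)=\min_{z\in\mathbb R}\Big[z+\sum_p\phi(y_p-z)\Big].$$
The bracket tends to infinity as $|z|\to\infty$, so the minimum is attained. The function $u$ is convex and symmetric, and adding a constant to all coordinates adds that constant to $u$. In particular,
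$$u(y)\ge u(0)+\frac1m\sum_py_p.\tag{5}$$

**Lemma 5.** *(a) If $y_p\le y'_p\le\max[y_p,\max_qy_q-w]$ for all $p$, then $u(y')\le u(y)$.*

*(b) If each $\xi_p$ has mean zero and lies in an interval of length $b$, then $\mathbb E\,u(y+\xi)\le u(y)+\kappa_mb^2/(8w)$.*

*Proof.* Let $z$ attain the minimum for $y$, so that $\sum_p\phi'(y_p-z)=1$.

(a) Each term of this sum is at most 1, and $\phi'(w)=1$. Hence $z\ge\max_qy_q-w$. Any coordinate that changes therefore stays at or below $z$, and $\phi(y'_p-z)=\phi(y_p-z)$ for all $p$.

(b) For almost all $v$ we have $\phi''(x+v)\le\delta\theta e^{\theta(x+v)}\le\theta(\phi'(x)+\delta)e^{\theta v}$. Taylor's formula gives, for all real $v$,
$$\phi(x+v)\le\phi(x)+\phi'(x)v+\frac{\phi'(x)+\delta}{\theta}\big(e^{\theta v}-1-\theta v\big).$$
Let $c=\theta b^2/8$ and $v=\xi_p-c$. Then $\mathbb E\,v=-c$, and Hoeffding's lemma gives $\mathbb E\,e^{\theta v}\le1$. Thus
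$$\mathbb E\,\phi(x+\xi_p-c)\le\phi(x)-c\,\phi'(x)+c\,(\phi'(x)+\delta)=\phi(x)+c\delta.$$
Using $z+c$ in the definition of $u(y+\xi)$ yields $\mathbb E\,u(y+\xi)\le u(y)+c(1+m\delta)$. Finally, $c(1+m\delta)=\kappa_mb^2/(8w)$. ∎

**Theorem 2.** *In every network with independent durations of range at most $b$, for all $m\ge2$ and $w>0$,*
$$\Pi_j\le h\,\frac{\kappa_m b^2}{8w}.$$
*For a chain whose durations equal $a_i$ or $a_i+b$ with equal probability,*
$$\Pi_j\ge h\,\frac{\ln\cosh(\theta^-b/2)}{\theta^-}-w.$$

*Proof.* Let $U_k=\mathbb E\,u\big(f_{k1}(D),\dots,f_{km}(D)\big)$. Then $U_0=u(0)+\mathbb E\,C_j$, and (5) gives $U_h-U_0\ge\Pi_j$. For $k<h$, Lemmas 2(b) and 5(a) give
$$U_{k+1}\le\mathbb E\,u\big(g_{k1}(D),\dots,g_{km}(D)\big).$$

Condition on $D^{>k}$ and on the sampled durations in levels below $k$. Then $f_{kp}(D)$ and $g_{kp}(D)$ are the same function evaluated at $D^k$ and at $d_p^k$, respectively. They have a common mean $y_p$, and by Lemma 2(a) they lie in an interval of length $b$. Lemma 5(b) and Jensen's inequality give, conditionally,
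$$\mathbb E\,u\big((g_{kp}(D))_p\big)\le u(y)+\frac{\kappa_mb^2}{8w}\le\mathbb E\,u\big((f_{kp}(D))_p\big)+\frac{\kappa_mb^2}{8w}.$$
Hence $U_{k+1}\le U_k+\kappa_mb^2/(8w)$, and summing over $k$ proves the upper bound.

For the chain, $\rho_\eta(C_j)=\mathbb E\,C_j+h\ln\cosh(\eta b/2)/\eta$ for every $\eta>0$. The lower bound now follows from Theorem 1. ∎

Let $h\to\infty$ first, and then let $m$ and $w/(b\ln m)$ tend to infinity. Both bounds give the same price per level,
$$(1+o(1))\,\frac{b^2\ln m}{8w}.$$
In this regime, no network is asymptotically more expensive to stabilize than a chain. Taking $m=1000$, $w=40$ and $b=2$ in Theorem 2 gives the figures in the introduction.

The upper bound also covers a fresh scenario. Adding $D$ to the sample can only increase the release-times, so $\mathbb E\,S_j(t,D)-\mathbb E\,C_j\le h\kappa_{m+1}b^2/(8w)$.

## 5 Stability Beyond the Sample

For arbitrary fixed release-times $t$, define the largest deviation and the *violation probability* by
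$$M(d)=\max_{i\in V}\big(S_i(t,d)-t_i\big),\qquad\mathbb P_v(t,w)=\mathbb P[M(D)>w].$$
Among precedence-feasible schedules that start no task before $t$, the schedule (1) is the earliest. No other dispatching strategy can therefore meet the windows more often.

We first show that violation probabilities are submultiplicative, by a first-passage argument in the style of Hoffmann-Jørgensen [9].

**Lemma 6.** *For $x,y\ge0$, we have $\mathbb P_v(t,x+y+b)\le\mathbb P_v(t,x)\,\mathbb P_v(t,y)$.*

*Proof.* Let $A_k$ be the event that $k$ is the lowest level containing a task that deviates by more than $x$. These events partition $\{M(D)>x\}$, and $A_k$ is determined by $D^{<k}$. Obtain $D'$ from $D$ by drawing the levels below $k$ afresh. Then $D'$ is distributed as $D$ and is independent of $A_k$.

On $A_k$, a task $i$ of depth below $k$ starts by $t_i+x$ and finishes by $t_i+x+a_i+b$ under $D$. Under $D'$ it starts no earlier than $t_i$ and finishes no earlier than $t_i+a_i$. All other tasks keep their durations. Induction in (1) gives $S_i(t,D)\le S_i(t,D')+x+b$ for every task $i$. Therefore
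$$\mathbb P[A_k,\ M(D)>x+y+b]\le\mathbb P[A_k]\,\mathbb P_v(t,y).$$
Summing over $k$ proves the claim. ∎

**Theorem 3.** *Consider any network with independent durations of range at most $b$.*

*(a) Let $\theta>0$ and $\tau_i=\rho_\theta(C_i)$ for all $i$. For every task $j$ and every $x\ge0$,*
$$\mathbb P[S_j(\tau,D)-\tau_j\ge x]\le e^{-\theta x}.$$
*In particular, for $0<\varepsilon<1$, the choice $\theta=\ln(n/\varepsilon)/w$ gives $\mathbb P_v(\tau,w)\le\varepsilon$.*

*(b) Suppose $\mathbb P_v(t,w)\le\varepsilon$ with $0<\varepsilon<1/2$, and let $\theta=\ln\frac1{2\varepsilon}\big/(w+b)$. For every task $j$,*
$$t_j\ge\rho_\theta(C_j)-w-\frac{\ln2}{\theta}.$$

*Proof.* (a) Reveal the levels backwards. The sequence $X_k=\mathbb E[e^{\theta C_j}\mid D^{\ge k}]$, for $k=h_j,\dots,0$, is a positive martingale with mean $e^{\theta\tau_j}$.

Let $i\preceq j$ have depth $k$. Then $C_j\ge C_i+L_{ij}(D)$, where $C_i$ is determined by $D^{<k}$ and $L_{ij}(D)$ by $D^{\ge k}$. Hence $X_k\ge e^{\theta(\tau_i+L_{ij}(D))}$. By (1), $\max_kX_k\ge e^{\theta S_j(\tau,D)}$, and Doob's maximal inequality gives the tail bound. A union bound over the tasks gives the last claim.

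(b) By Lemma 6, $\mathbb P[M(D)>w+l(w+b)]\le\varepsilon^{l+1}$ for all integers $l\ge0$. So $M(D)$ is stochastically dominated by $w+(w+b)\Gamma$, where $\mathbb P[\Gamma=l]=(1-\varepsilon)\varepsilon^l$. Since $\varepsilon e^{\theta(w+b)}=1/2$, we get $\mathbb E\,e^{\theta M(D)}\le2e^{\theta w}$. Finally, $C_j\le S_j(t,D)\le t_j+M(D)$. ∎

**Small Samples Suffice.** In Theorem 1, the sample size and the window act mainly through the ratio $\ln m/w$. This suggests replacing a huge sample by a small sample with a narrower window. Modifying sampled constraints to save samples is a known idea [6,12]. In our setting it comes with a finite-sample guarantee on the price.

We use the following result of Campi and Garatti [5]. Consider minimizing a linear function of $n$ variables over a closed convex set, under $m\ge n$ independent and identically distributed closed convex constraints. Suppose every sampled program has a unique optimum and a feasible region with nonempty interior. Then the probability that the optimum violates a fresh constraint is stochastically dominated by a $\mathrm{Beta}(n,m-n+1)$ variable.

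**Corollary 2.** *Let $0<\varepsilon<1$, and let $K\ge1$ be an integer with $w'=(w+b)/K-b>0$. Compute $t$ by (2) with window $w'$ and $m=\lceil(n+K)\varepsilon^{-1/K}\rceil$ scenarios. Then $\mathbb E\,\mathbb P_v(t,w)\le\varepsilon$, and every task of depth $h\ge1$ satisfies*
$$\mathbb E\,t_j\le\rho_\theta(C_j)+w',\qquad\text{where}\quad\theta=\frac{\ln(1/\varepsilon)+K\ln\big(2(n+K)h\big)}{w-(K-1)b}.$$

*Proof.* By (1), the constraints of (P) are closed and convex in $t$. Widely spaced release-times are interior feasible points, and the vector in (2) is the unique minimizer of $\sum_it_i$. So the cited result applies with window $w'$. Since $w=Kw'+(K-1)b$, Lemma 6 and the moments of the Beta distribution give
$$\mathbb E\,\mathbb P_v(t,w)\le\mathbb E\big[\mathbb P_v(t,w')^K\big]\le\prod_{l=0}^{K-1}\frac{n+l}{m+1+l}\le\Big(\frac{n+K}m\Big)^K\le\varepsilon.$$
The second claim follows from Theorem 1, because $\ln(mh)/w'\le\theta$ and $\rho_\theta$ is nondecreasing in $\theta$. ∎

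Used directly ($K=1$), the bound of [5] calls for about $n/\varepsilon$ scenarios. Corollary 2 needs only about $(n+K)\varepsilon^{-1/K}$. When $Kb=o(w)$ and $K\ln(n+K)=o(\ln(1/\varepsilon))$, its risk aversion is within a factor $1+o(1)$ of the one that Theorem 3(b) shows to be unavoidable.

## 6 Conclusion

We asked what it costs to keep $m$ sampled scenarios within $w$ time-units of plan. For independent durations of range at most $b$, the expected optimal release-times of any network lie, up to $w$, between certainty equivalents of the unconstrained start-times. The two risk aversions are about $\ln m/(w+b)$ and $\ln(mh)/w$. The price per level never exceeds $(1+o(1))\,b^2\ln m/(8w)$, and long chains attain this rate for large samples and wide windows.

**Future Work.** The proofs of Theorems 1–3 use independence only between different levels. Correlation across levels, such as a delay factor common to the whole project, remains to be studied. It would also be useful to replace $hb^2$ in Theorem 2 by the largest sum of squared ranges along a path. Finally, our bounds on the worst-case price per level differ by a constant factor for small $m$, and its exact value is open.

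## References

1. Altschuler, J., Talwar, K.: Online learning over a finite action set with limited switching. In: COLT (2018). arXiv:1803.01548
2. Bendotti, P., Chrétienne, P., Fouilhoux, P., Pass-Lanneau, A.: The anchor-robust project scheduling problem. Oper. Res. (2023). doi:10.1287/opre.2022.2315
3. Blum, A., Burch, C.: On-line learning and the metrical task system problem. Mach. Learn. **39**, 35–58 (2000)
4. Buchbinder, N., Chen, S., Naor, J., Shamir, O.: Unified algorithms for online learning and competitive analysis. Math. Oper. Res. **41**, 612–625 (2016)
5. Campi, M.C., Garatti, S.: The exact feasibility of randomized solutions of uncertain convex programs. SIAM J. Optim. **19**, 1211–1230 (2008)
6. Choi, J., Deo, A., Lagoa, C., Subramanyam, A.: Decision scaling for rare chance-constrained programs. arXiv:2603.17344 (2026)
7. Fidler, M., Jiang, Y.: Non-asymptotic delay bounds for (k,l) fork-join systems and multi-stage fork-join networks. arXiv:1512.08354 (2015)
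8. Herbster, M., Warmuth, M.K.: Tracking the best expert. Mach. Learn. **32**, 151–178 (1998)
9. Hoffmann-Jørgensen, J.: Sums of independent Banach space valued random variables. Studia Math. **52**, 159–186 (1974)
10. Kingman, J.F.C.: A martingale inequality in the theory of queues. Proc. Camb. Philos. Soc. **60**, 359–361 (1964)
11. Mountakis, K.S., Klos, T., Witteveen, C.: Stochastic task networks: trading performance for stability. In: CPAIOR 2017. LNCS, vol. 10335, pp. 302–311. Springer (2017)
12. Nemirovski, A., Shapiro, A.: Scenario approximations of chance constraints. In: Probabilistic and Randomized Methods for Design under Uncertainty, pp. 3–47. Springer (2006)
13. Nemirovski, A., Shapiro, A.: Convex approximations of chance constrained programs. SIAM J. Optim. **17**, 969–996 (2006)
14. Trietsch, D., Baker, K.R.: PERT 21: fitting PERT/CPM for use in the 21st century. Int. J. Proj. Manag. **30**, 490–502 (2012)
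15. Van de Vonder, S., Demeulemeester, E., Herroelen, W., Leus, R.: The use of buffers in project management: the trade-off between stability and makespan. Int. J. Prod. Econ. **97**, 227–240 (2005)
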